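# The Regret Cost of Inference in High-dimensional Online Decision Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much regret must be paid for statistical inference in the two-armed sparse linear contextual bandit, under a margin condition and without covariate diversity. Let $T$ be the horizon, $\nu\in(0,1]$ the margin exponent, and $k=s\log d$, where $s$ is the sparsity and $d$ the dimension. Under a feasible regret budget $R$, the minimax length of a confidence interval for the optimal policy's value is, up to one factor of $\log T$,
$$T^{-1/2}+(k/R)^{\frac{2+\nu}{2}}+\min\Big\{(k/T)^{\frac{1+\nu}{2+\nu}},\,(k/R)^{\frac{1+\nu}{2}}\Big\}.$$
This frontier has a plateau, on which polynomially more regret does not improve the rate. Consequently, the regret exponent required for $\sqrt T$-consistent inference is a discontinuous function of the sparsity. For $\nu=1$, the required regret jumps from $T^{7/12}$ to $T^{3/4}$ as $k$ crosses $T^{1/4}$. For a coordinate of the treatment effect, the minimax length is $R^{-1/2}+k/\sqrt{RT}$. One algorithm attains both frontiers.

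*Keywords:* linear contextual bandit, sparsity, optimal value, confidence interval, regret, minimax lower bound

## 1 Introduction

A hospital that tailors doses to patient records wants two things from the same sequence of decisions. Current patients should be treated well, and the data should reveal what the best treatment rule can achieve. The first goal is measured by regret and the second by the length of a confidence interval. Both are harder to meet when the covariates outnumber the patients.

### 1.1 High-dimensional Contextual Bandit

Duan, Ma, Jiang and Xia (2024) studied the two goals together in the sparse linear contextual bandit. Under a margin condition, their $\varepsilon$-greedy algorithm can be tuned to have regret $\widetilde O(T^{2/(3+\nu)})$. Its intervals for the arm parameters widen as exploration is reduced.

They then add *covariate diversity*, which requires the covariance of the contexts to be nondegenerate on each arm's optimality region. Under this condition they obtain low regret and $\sqrt T$-consistent inference together. They also show that the average reward is asymptotically normal around the optimal value $V^*$, provided that $s\log d=o(T^{\nu/(1+\nu)})$.

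Diversity fails as soon as some recorded subgroup always does better on the same arm. Moreover, these guarantees concern particular procedures. Three questions therefore remain: (i) *How much of the conflict between regret and inference is intrinsic?* (ii) *Can $V^*$ be inferred without diversity, and at what cost in regret?* (iii) *Is the restriction on sparsity necessary?*

### 1.2 Main Contributions

We answer these questions with upper and lower bounds that match up to logarithms in $T$, in the regime $d\ge(s^2T)^{1+\omega}$ for any fixed $\omega>0$.

*The frontier for the optimal value.* Our main result, Theorem 3, gives the shortest confidence interval for $V^*$ as a function of the regret budget. Apart from the term $T^{-1/2}$, the same function gives the minimax suboptimality of a learned policy. For $\nu=1$ it yields four phases, shown here without subpolynomial factors.

| Sparsity $k=s\log d$ | Least regret permitting $\sqrt T$-inference on $V^*$ |
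|---|---|
| $k\ll T^{1/6}$ | $k^{3/5}T^{2/5}$, the minimax regret |
| $T^{1/6}\ll k\ll T^{1/4}$ | $kT^{1/3}$ |
| $T^{1/4}\ll k\ll T^{1/2}$ | $kT^{1/2}$ |
| $k\gg T^{1/2}$ | impossible at any regret |

In the first three phases, our estimator has the asymptotic variance of an oracle that always plays the best arm. The last phase persists under diversity, so the sparsity exponent $\nu/(1+\nu)$ of Duan et al. cannot be improved.

*The frontier for the arm parameters.* Theorem 2 identifies the minimax length $R^{-1/2}+k/\sqrt{RT}$ up to constants. Thus $\sqrt T$-inference on a parameter needs linear regret in the worst case, whereas $\sqrt T$-inference on $V^*$ can be free.

*A sparse mixture bound for adaptive experiments.* The usual chi-square calculation for sparse alternatives assumes that the design does not depend on the responses. Lemma 5 provides a bound for every policy by hiding the relevant covariates one at a time.

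### 1.3 Other Related Works

*Sparse bandits.* Bastani and Bayati (2020), Lee et al. (2025) and Liu and Song (2025) obtain polylogarithmic regret under conditions that make optimal actions informative. Hao et al. (2020) prove a $T^{2/3}$ lower bound for large action sets by making the informative actions costly. Our hard instances combine that idea with the many rare contexts used by Foster et al. (2020).

*Regret versus inference.* Simchi-Levi and Wang (2023) found the frontier for multi-armed bandits. The preprint arXiv:2612.06557 treats interval length in several bandit models and leaves sparse high-dimensional linear bandits open. Theorem 2 settles a two-armed contextual version of that question. Bubeck et al. (2009) and Krishnamurthy et al. (2023) study conflicts between cumulative and simple regret in other models.

*The optimal value.* Luedtke and van der Laan (2016) and Shen et al. (2024) give sufficient conditions for asymptotic normality, and our estimator is of their online type. Kong et al. (2020) show that, with Gaussian contexts, $V^*$ can be estimated before a good policy can be learned. Theorem 3 excludes a polynomial gain of this kind over our class. The exponents $(1+\nu)/2$ and $(1+\nu)/(2+\nu)$ occur in the offline bounds of Audibert and Tsybakov (2007) and Qian and Murphy (2011).

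*High-dimensional regression.* Disguising a sparse signal as noise appears in Ingster et al. (2010), and disguising a correlation in the design appears in Cai and Guo (2017). The upper bound in Theorem 2 adapts the semi-supervised bound of Chen and Zhang (2023). The new part of that theorem is the lower bound over all policies.

## 2 Algorithm Framework with Regret Performance

### 2.1 Sparse Linear Contextual Bandit

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\max}$ for the largest absolute entry, $u_{(j)}$ for the $j$th entry of $u$, and $e_j$ for the $j$th basis vector.

The triples $(X_t,y_t(0),y_t(1))$, $t\le T$, are i.i.d., with $X_t\in\mathbb R^d$ and
$$y_t(i)=\langle\beta_i,X_t\rangle+\xi_t(i).$$
A policy chooses $a_t\in\{0,1\}$ using $X_t$, past observations and independent randomization. It then observes $y_t=y_t(a_t)$. We put $\xi_t=\xi_t(a_t)$, $\theta=\beta_1-\beta_0$, $\Delta_t=\langle\theta,X_t\rangle$ and $a_t^*=\mathbf 1(\Delta_t>0)$. The regret, the value of a rule $\pi$, and the optimal value are
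$$R_T=\sum_{t=1}^T\mathbb E\big[|\Delta_t|\mathbf 1(a_t\ne a_t^*)\big],\qquad V(\pi)=\mathbb E\langle\beta_{\pi(X)},X\rangle,\qquad V^*=\max_\pi V(\pi).$$

Fix constants $K\ge5$, $\nu\in(0,1]$ and $\omega>0$.

**Assumption 1.**

(a) $\|X\|_{\max}\le1$, and $\Sigma=\mathbb E[XX^\top]$ satisfies $\lambda_{\min}(\Sigma)\ge1/K$. For every unit vector $u$ and $x>0$, $\mathbb P(|\langle u,X\rangle|>x)\le2e^{-x^2/K^2}$.

(b) $\|\beta_i\|_0\le s$ and $\|\beta_i\|\le K$ for $i=0,1$.

(c) $\mathbb E[e^{\lambda\xi(i)}\mid X]\le e^{K^2\lambda^2/2}$ for all $\lambda\in\mathbb R$ and $i=0,1$.

**Assumption 2 (Margin condition).** $\mathbb P(|\langle\theta,X\rangle|\le x)\le Kx^\nu$ for all $x>0$.

Let $\mathcal P$ be the class of instances satisfying both assumptions. Let $\mathcal P_{\rm ind}$ be the subclass in which each $\xi(i)$ is independent of $X$. Throughout, we assume
$$s\ge3,\qquad k:=s\log d\le T/\log^3T,\qquad d\ge(s^2T)^{1+\omega}.\tag{1}$$
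In the upper bounds, the last condition is used only through $d\ge T$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $(K,\nu,\omega)$. All statements are for $T$ larger than such a constant.

A policy *has budget $R$* if $\sup_{\mathcal P}R_T\le R$. An interval is *honest* if it covers its target with probability at least $0.95$ on every instance. We study three quantities, each minimized over policies with budget $R$ and over all ways of analyzing their data:

- $\mathcal L_V(R)$ is the least worst-case expected length of an honest interval for $V^*$.
- $\mathcal L_\theta(R)$ is the same quantity for a fixed coordinate $\theta_{(l)}$.
- $\mathcal S(R)$ is the least worst-case value of $\mathbb E[V^*-V(\widehat\pi)]$ for a learned rule $\widehat\pi$.

### 2.2 Global Exploration with Boundary Randomization

The algorithm first explores all contexts, which locates the decision boundary to within a band. It then randomizes only inside the band.

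Let $\mathcal N$ be the set of pairs $b=(b_0,b_1)$ of $s$-sparse vectors with entries in $(sT)^{-1}\mathbb Z\cap[-K,K]$. Then $\log|\mathcal N|\lesssim k$. Let $[x]$ denote the projection of $x$ onto $[-1,1]$.

**Algorithm 1.** *Input:* an integer $n$. Set $\delta=C_\delta\sqrt{k\log T/n}$ for a large constant $C_\delta$, and set $\gamma=T\delta^\nu/n$ and $\eta=1/(4K^2)$.

1. Play arms $0,1,0,1$ in four consecutive blocks of $n$ rounds. Let $\widetilde\beta_i$ be the least squares estimate over $s$-sparse vectors from the first block of arm $i$. Let $I_i$ be the second block of arm $i$. Put $\widetilde\theta=\widetilde\beta_1-\widetilde\beta_0$.
2. For $t=4n+1,\dots,T$:
   - If $|\langle\widetilde\theta,X_t\rangle|>\delta$, set $\widehat a_t=\mathbf 1(\langle\widetilde\theta,X_t\rangle>0)$ and $p_t=0$.
   - Otherwise, form the probability weights and the prediction
   $$\mu_t(b)\propto\exp\Big(-\eta\sum_{4n<\tau<t}(y_\tau-\langle b_{a_\tau},X_\tau\rangle)^2\Big),\qquad\widehat\Delta_t=\sum_{b\in\mathcal N}\mu_t(b)\big[\langle b_1-b_0,X_t\rangle\big].$$
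   Set $\widehat a_t=\mathbf 1(\widehat\Delta_t>0)$ and $p_t=1/(2+\gamma|\widehat\Delta_t|)$.
   - Play $1-\widehat a_t$ with probability $p_t$, and play $\widehat a_t$ otherwise.

**Remark 1.** The choice of $p_t$ is inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020), which Foster et al. (2020) also restrict to a region of disagreement. Exponential weighting for sparse online regression is standard (Gerchinovitz, 2013). Algorithm 1 uses $(s,\nu,K)$ and takes time $d^{O(s)}$, so our results describe statistical limits rather than computational ones.

### 2.3 Regret Performance

We first determine which budgets are feasible. Define
$$R_*=k\,(T/k)^{2/(4+\nu)}.$$
We always run Algorithm 1 with
$$R_*\log^{1/5}T\le n\le T/8.\tag{2}$$

**Theorem 1.** (a) Under (2), Algorithm 1 satisfies $\sup_{\mathcal P}R_T\lesssim n$. (b) Every policy satisfies $\sup_{\mathcal P}R_T\gtrsim R_*$.

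The rate $R_*$ is polynomially smaller in $T/k$ than the $\varepsilon$-greedy bound of Duan et al. In what follows, the budget satisfies
$$C_0R_*\log^{1/5}T\le R\le T\tag{3}$$
for a large constant $C_0$. For each such $R$, Algorithm 1 has budget $R$ for some $n\asymp R$ satisfying (2).

## 3 Inference on Parameters and Tradeoff with Regret

Rewards of an inferior arm are costly, but contexts are observed for free. We therefore compute debiasing weights from all contexts in $\mathcal T=\{2n+1,\dots,T\}$:
$$w=\arg\min\Big\{\sum_{t\in\mathcal T}w_t^4:\ \Big\|\frac1{|\mathcal T|}\sum_{t\in\mathcal T}w_tX_t-e_l\Big\|_{\max}\le C_w\sqrt{\frac{\log d}T}\Big\}.\tag{4}$$
Here $C_w$ is a large constant, and $w=0$ if the program is infeasible. Define
$$\widehat\beta_{i(l)}=\widetilde\beta_{i(l)}+\frac1n\sum_{t\in I_i}w_t\big(y_t-\langle\widetilde\beta_i,X_t\rangle\big).$$

**Theorem 2.** Under (3),
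$$\mathcal L_\theta(R)\asymp\frac1{\sqrt R}+\frac{k}{\sqrt{RT}}.$$
The upper bound is attained by Algorithm 1 and an interval centered at $\widehat\beta_{1(l)}-\widehat\beta_{0(l)}$.

The first term confirms that the conflict observed by Duan et al. is intrinsic. The second term dominates exactly when $k>\sqrt T$, whatever the budget. No sparsity of $\Sigma^{-1}$ is assumed.

## 4 Inference on the Optimal Policy's Value

### 4.1 The Minimax Frontier

The average reward has bias $-R_T/T$, so its bias grows with the budget spent. We instead estimate the value of the recommended actions $\widehat a_t$:
$$Y_t=\frac{\mathbf 1(a_t=\widehat a_t)}{1-p_t}\,y_t,\qquad\widehat V=\frac1{T-4n}\sum_{t>4n}Y_t.$$
The weights never exceed two, and they equal one outside the band. Define
$$\mathcal E(R)=\Big(\frac kR\Big)^{\frac{2+\nu}2}+\min\Big\{\Big(\frac kT\Big)^{\frac{1+\nu}{2+\nu}},\ \Big(\frac kR\Big)^{\frac{1+\nu}2}\Big\}.$$

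**Theorem 3.** Under (3),
$$T^{-1/2}+\mathcal E(R)\ \lesssim\ \mathcal L_V(R)\ \lesssim\ T^{-1/2}+\mathcal E(R)\log T,$$
$$\mathcal E(R)\ \lesssim\ \mathcal S(R)\ \lesssim\ \mathcal E(R)\log T.$$
Algorithm 1 attains both upper bounds.

The frontier has three parts. With $R_1=k(T/k)^{2(1+\nu)/(2+\nu)^2}$ and $R_2=k(T/k)^{2/(2+\nu)}$,
$$\mathcal E(R)\asymp\begin{cases}(k/R)^{(2+\nu)/2},&R_*\le R\le R_1,\\ (k/T)^{(1+\nu)/(2+\nu)},&R_1\le R\le R_2,\\ (k/R)^{(1+\nu)/2},&R_2\le R\le T.\end{cases}$$

The following informal account explains this shape. A budget $R$ buys about $R$ pulls of a clearly inferior arm, which locates $\theta$ to within $h=\sqrt{k/R}$. The contexts still in doubt have mass $h^\nu$ and contribute at most $h^{1+\nu}$ to the error. This is the last part.

Experiments on the doubtful contexts are cheap, but only a limited number of these contexts arrive. That shortage produces the plateau.

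Finally, the doubtful contexts may form $1/h$ subpopulations that depend on different covariates. A small budget then cannot examine all of them, and overlooking one costs $h^{2+\nu}$. This is the first part.

### 4.2 $\sqrt T$-Consistent Inference

Let $S_V^2=\mathrm{Var}(y_t(a_t^*))$ be the variance of the oracle's reward. Let $\widehat S_V^2$ be the sample variance of $(Y_t)_{t>4n}$.

**Theorem 4.** Suppose that (2) holds, $n=o(T)$ and $\mathcal E(n)\log T=o(T^{-1/2})$. Along every sequence of instances in $\mathcal P$ with $S_V$ bounded away from zero,
$$\widehat S_V/S_V\xrightarrow{p}1\qquad\text{and}\qquad\sqrt T\,(\widehat V-V^*)/\widehat S_V\xrightarrow{d}N(0,1).$$

This is the limiting variance that Duan et al. obtain under diversity. The next result shows that diversity cannot remove their restriction on sparsity.

Let $\mathcal P_{\rm div}$ consist of the instances in $\mathcal P_{\rm ind}$ for which $X$ and $-X$ have the same law. These instances satisfy covariate diversity, because $\mathbb E[X_tX_t^\top\mathbf 1(a_t^*=i)]=\Sigma/2$.

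**Theorem 5.** Under any policy, whatever its regret, every interval for $V^*$ that is honest over $\mathcal P_{\rm div}$ has worst-case expected length $\gtrsim(k/T)^{(1+\nu)/2}$.

To state the resulting phase diagram, put
$$\kappa_1=\frac{\nu}{4+2\nu},\qquad\kappa_2=\frac{\nu}{2+2\nu},\qquad\kappa_3=\frac{\nu}{1+\nu},$$
$$\psi(\kappa)=\begin{cases}\dfrac{2+(2+\nu)\kappa}{4+\nu},&0\le\kappa\le\kappa_1,\\[2mm] \kappa+\dfrac1{2+\nu},&\kappa_1<\kappa<\kappa_2,\\[2mm] \kappa+\dfrac1{1+\nu},&\kappa_2<\kappa<\kappa_3.\end{cases}$$

**Corollary 1.** Let $k=T^{\kappa+o(1)}$ with $\kappa\in[0,1)\setminus\{\kappa_2,\kappa_3\}$, and fix $\alpha>0$.

(a) If $\kappa<\kappa_3$, the conclusion of Theorem 4 can be achieved with budget $T^{\psi(\kappa)+\alpha}$.

(b) If $\kappa<\kappa_3$, no policy with budget $T^{\psi(\kappa)-\alpha}$ admits an honest interval for $V^*$ of worst-case expected length $O(T^{-1/2})$.

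(c) If $\kappa>\kappa_3$, no policy admits such an interval.

All three statements also hold with $\mathcal P_{\rm ind}$ in place of $\mathcal P$.

The function $\psi$ jumps by $1/((1+\nu)(2+\nu))$ at $\kappa_2$. At that point the plateau rises above $T^{-1/2}$, and the budget must be large enough to cross all of it.

## References

Abe, N. and Long, P. (1999). Associative reinforcement learning using linear probabilistic concepts. *ICML*.

Audibert, J.-Y. and Tsybakov, A. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.* 35.

Bastani, H. and Bayati, M. (2020). Online decision making with high-dimensional covariates. *Oper. Res.* 68.

Bubeck, S., Munos, R. and Stoltz, G. (2009). Pure exploration in multi-armed bandits problems. *ALT*.

Cai, T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

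Chen, K. and Zhang, Y. (2023). Semi-supervised linear regression: enhancing efficiency and robustness in high dimensions. arXiv:2311.17685.

Duan, C., Ma, W., Jiang, J. and Xia, D. (2024). Regret minimization and statistical inference in online decision making with high-dimensional covariates. arXiv:2411.06329.

Foster, D. and Rakhlin, A. (2020). Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*.

Foster, D., Rakhlin, A., Simchi-Levi, D. and Xu, Y. (2020). Instance-dependent complexity of contextual bandits and reinforcement learning. arXiv:2010.03104.

Gerchinovitz, S. (2013). Sparsity regret bounds for individual sequences in online linear regression. *JMLR* 14.

Hao, B., Lattimore, T. and Wang, M. (2020). High-dimensional sparse linear bandits. *NeurIPS*.

Ingster, Y., Tsybakov, A. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.* 4.

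Kong, W., Valiant, G. and Brunskill, E. (2020). Sublinear optimal policy value estimation in contextual bandits. *AISTATS*.

Krishnamurthy, S., Zhan, R., Athey, S. and Brunskill, E. (2023). Proportional response: contextual bandits for simple and cumulative regret minimization. *NeurIPS*.

Lee, H., Hwang, T. and Oh, M. (2025). Lasso bandit with compatibility condition on optimal arm. *ICLR*.

Liu, J. and Song, Y. (2025). Minimax rate-optimal algorithms for high-dimensional stochastic linear bandits. arXiv:2505.17400.

Luedtke, A. and van der Laan, M. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Statist.* 44.

*Optimal regret-inference tradeoffs in bandits: a geometric characterization* (2026). arXiv:2612.06557.

Qian, M. and Murphy, S. (2011). Performance guarantees for individualized treatment rules. *Ann. Statist.* 39.

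Shen, Y., Cai, H. and Song, R. (2024). Doubly robust interval estimation for optimal policy evaluation in online learning. *JASA*.

Simchi-Levi, D. and Wang, C. (2023). Multi-armed bandit experimental design: online decision-making and adaptive inference. *AISTATS*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

---

# Supplementary Material

## A Additional Technical Lemmas

### A.1 Lemmas for the upper bounds

Assume (2). By (1), $n/k\ge\log^{6/5}T$, so $\delta\to0$. In particular, $\delta\le1/2$ for large $T$. Let $\mathcal F_t$ be generated by all variables up to round $t$. For $t>4n$, define the events
$$F_t=\{|\langle\widetilde\theta-\theta,X_t\rangle|>\delta\},\qquad H_t=\{|\langle\widetilde\theta,X_t\rangle|\le\delta\}\setminus F_t.$$
Outside $F_t\cup H_t$, we have $p_t=0$ and $a_t=\widehat a_t=a_t^*$. On $H_t$, we have $|\Delta_t|\le2\delta$, so $\mathbb P(H_t)\lesssim\delta^\nu$.

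**Lemma 1.** With probability at least $1-T^{-2}$, $\|\widetilde\beta_i-\beta_i\|\lesssim\sqrt{k/n}$ for $i=0,1$. If $C_\delta$ is large enough, then $\mathbb P(F_t)\le3T^{-2}$ and $\sum_{t>4n}\mathbb E[|\Delta_t|\mathbf 1_{F_t}]\lesssim1$.

**Lemma 2.** $\sum_{t>4n}\mathbb E\big[\mathbf 1_{H_t}\,p_t(\widehat\Delta_t-\Delta_t)^2\big]\lesssim k$.

**Lemma 3.** The regret of the recommended actions, $G=\sum_{t>4n}\mathbb E[|\Delta_t|\mathbf 1(\widehat a_t\ne a_t^*)]$, satisfies
$$G\lesssim k\gamma+T\min\big\{(k/T)^{\frac{1+\nu}{2+\nu}},\delta^{1+\nu}\big\}\lesssim T\,\mathcal E(n)\log T.$$

### A.2 A family of hard instances

Let $r=s-2$. The family has an integer parameter $M\ge1$ and real parameters $h\in(0,1/4]$ and $q,\epsilon,\rho\ge0$, subject to
$$\rho q=0,\qquad Mq\le h^\nu/2,\qquad Mr\le T,\qquad Mr(\rho^2+2\epsilon^2)\le1/4.\tag{5}$$
From the coordinates $3,\dots,d$, form $M$ disjoint *groups*. Each group consists of $r$ disjoint *blocks* of size
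$$m=\lfloor(d-2)/(Mr)\rfloor\ge d/(2Mr).$$

*The null instance.* Draw a type $Z\in\{0,\dots,M\}$ with $\mathbb P(Z=g)=q$ for each $g\ge1$.

- If $Z=0$, then $X_{(1)}$ is uniform on $[1/2,1]$ and every group is *active*.
- If $Z=g\ge1$, then $X_{(1)}$ is uniform on $[h,2h]$ and only group $g$ is active.

Coordinates in inactive groups are zero. All remaining coordinates, including $X_{(2)}$, are independent uniform signs.

Given $X$, draw independent latent signs $W_1,\dots,W_r$, each with mean $\rho X_{(2)}$. With independent standard normal $\zeta_0,\zeta_1$, set
$$y(0)=\zeta_0,\qquad y(1)=-X_{(1)}+\epsilon\sum_{i=1}^r(W_i-\rho X_{(2)})+\zeta_1.\tag{6}$$
The latent sum is part of the noise. Hence $\beta_0=0$, $\beta_1=-e_1$ and $V^*=0$.

*The alternatives.* Choose a group $g$ and one coordinate $J_i$ from each of its blocks. Generate everything as above. Then, whenever group $g$ is active, overwrite $X_{(J_i)}$ with $W_i$ for every $i$. Since $\rho q=0$, the model remains linear, with
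$$\beta_0=0,\qquad\beta_1=-e_1-r\epsilon\rho\,e_2+\epsilon\sum_ie_{J_i}.\tag{7}$$

*The Gaussian version.* When $\rho=0$, we may delete the latent sum from (6) wherever it is not recorded in $X$. This means on all rounds under the null, and on rounds where group $g$ is inactive under an alternative. The parameters are unchanged, and all noise becomes standard normal.

**Lemma 4.** Under (5), all these instances belong to $\mathcal P$. They belong to $\mathcal P_{\rm ind}$ in the Gaussian version, and also when $M=1$ and $\rho=0$.

Fix a policy. Let $\mathbb P_0$ be the law of its observations under the null. Let $\overline{\mathbb P}_g$ be their law under the alternative with group $g$, averaged over independent uniform choices of $J_1,\dots,J_r$. Let $N_g$ count the rounds in which $a_t=1$ and group $g$ is active. Put $c_\omega=\omega/(2+2\omega)$.

**Lemma 5.** Suppose that (5) holds and that, for a positive integer $N$,
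$$\mathbb E_0N_g\le N/10,\qquad T\rho^2+8N\epsilon^2\le c_\omega\log d.\tag{8}$$
Then $\mathrm{TV}(\mathbb P_0,\overline{\mathbb P}_g)\le1/5$. The same holds in the Gaussian version if, in addition, $\sqrt N\,r\epsilon^2\le1/20$.

Lemmas 4 and 5 remain true, with the same proofs, if $X_{(1)}$ is multiplied by an independent uniform sign before the rewards are generated.

**Lemma 6.** There is $c_0>0$, depending only on $\omega$, such that the following holds for every fixed $c_1>0$ and all large $T$. Suppose that a policy has budget $R\in[c_1R_*,T]$. Take $\rho=0$, $\epsilon=6h/\sqrt r$, $q=h^\nu/(2M)$, and one of two configurations:

- (A) $h=c_0\sqrt{k/R}$, $\ M=\lceil1/h\rceil$, $\ N=\lceil30R\rceil$.
- (B) $h=c_0\min\{\sqrt{k/R},(k/T)^{1/(2+\nu)}\}$, $\ M=1$, $\ N=\lceil20R+5Th^\nu\rceil$.

Then (5) holds, and (8) holds for some $g$. Under every alternative with this group,
$$\mathbb P\big(Z=g,\ \langle\theta,X\rangle\ge h\big)\ge3q/32.\tag{9}$$
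In configuration (A), $R\ge k^2$ also implies $\sqrt N\,r\epsilon^2\le1/20$.

## B Proofs of Main Results

We repeatedly use the following standard argument. Suppose that a target equals $v_0$ under the null and $v_1$ under every component of a mixture, and that the two laws are within $1/5$ in total variation. Under the null, an honest interval contains both values with probability at least $1-0.05-0.05-0.2$. Therefore
$$\mathbb E_0[\text{length}]\ge0.7\,|v_1-v_0|.\tag{10}$$

### B.1 Proof of Theorem 1

*Step 1: upper bound.* The first $4n$ rounds cost $O(n)$, since $\mathbb E|\Delta_t|\lesssim1$. Hence
$$R_T\lesssim n+G+\sum_{t>4n}\mathbb E[p_t|\Delta_t|].$$
On $H_t$,
$$p_t|\Delta_t|\le p_t|\widehat\Delta_t|+p_t|\widehat\Delta_t-\Delta_t|\le\frac2\gamma+\gamma p_t(\widehat\Delta_t-\Delta_t)^2.$$
Lemmas 1–3 now give
$$R_T\lesssim n+\frac{T\delta^\nu}\gamma+k\gamma+T(k/T)^{\frac{1+\nu}{2+\nu}}.$$
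The second term equals $n$. The last term equals $k(T/k)^{1/(2+\nu)}$, which is at most $R_*\le n$. Since $R_*^{2+\nu/2}=Tk^{1+\nu/2}$, condition (2) and $\nu\le1$ give
$$k\gamma=C_\delta^\nu\,n\,(R_*/n)^{2+\nu/2}\log^{\nu/2}T\lesssim n.$$

*Step 2: lower bound.* Suppose that a policy has budget $R=c_1R_*$, and use configuration (A). Markov's inequality and Lemma 5 give $\overline{\mathbb P}_g(N_g<N)\ge0.7$.

We have $q\ge h^{1+\nu}/4$, so $Tq\ge c_0^2k/4\to\infty$. By (9), with probability at least $0.8$, at least $Tq/16$ rounds have type $g$ and $\Delta_t\ge h$. Each such round costs at least $h$ unless it is counted in $N_g$. Averaging over the alternatives,
$$R\ge\frac h2\Big(\frac{Tq}{16}-N\Big)\ge\frac{Th^{2+\nu}}{128}-16Rh.$$
Since $h\to0$, it follows that $R\ge Th^{2+\nu}/256$. Equivalently, $c_1^{2+\nu/2}\ge c_0^{2+\nu}/256$, which is false for small $c_1$. ∎

### B.2 Proof of Theorem 2

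*Step 1: upper bound.* Put $w_t^\circ=\langle\Sigma^{-1}e_l,X_t\rangle$. The vector $w_t^\circ X_t$ has mean $e_l$. Its entries have bounded sub-Gaussian norm, because $\|\Sigma^{-1}e_l\|\le K$ and $\|X_t\|_{\max}\le1$. For large $C_w$, the event $\Omega$ that $w^\circ$ is feasible in (4) therefore has probability at least $1-1/d$. By optimality of $w$,
$$\mathbb E\Big[\mathbf 1_\Omega\frac1{|\mathcal T|}\sum_{t\in\mathcal T}w_t^4\Big]\lesssim1.\tag{11}$$

With $v=\beta_i-\widetilde\beta_i$, the error $\widehat\beta_{i(l)}-\beta_{i(l)}$ equals $A_1+A_2+A_3$, where
$$A_1=\frac1n\sum_{I_i}w_t\xi_t,\qquad A_2=\frac1n\sum_{I_i}w_t\langle v,X_t\rangle-\frac1{|\mathcal T|}\sum_{\mathcal T}w_t\langle v,X_t\rangle,$$
$$A_3=\Big\langle v,\ \frac1{|\mathcal T|}\sum_{\mathcal T}w_tX_t-e_l\Big\rangle.$$

The solution of (4) is unique, so it is equivariant under permutations of the contexts. The event $\Omega$ is invariant under these permutations. Conditionally on the first $2n$ rounds and the unordered contexts in $\mathcal T$, the pairs $(w_t,X_t)_{t\in I_i}$ are thus a sample without replacement.

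The variance bound for such a sample, the Cauchy–Schwarz inequality and (11) give
$$\mathbb E[\mathbf 1_\Omega A_2^2\mid v]\le\frac1n\,\mathbb E\Big[\frac{\mathbf 1_\Omega}{|\mathcal T|}\sum_{\mathcal T}w_t^2\langle v,X_t\rangle^2\ \Big|\ v\Big]\lesssim\frac{\|v\|^2}n.$$
Given all contexts, the variables $(\xi_t)_{t\in I_i}$ are independent and centered. Exchangeability and (11) then give $\mathbb E[\mathbf 1_\Omega A_1^2]\lesssim1/n$. Since $v$ is $2s$-sparse, $|A_3|\lesssim\sqrt{k/T}\,\|v\|$ on $\Omega$.

By Lemma 1 and Chebyshev's inequality, the errors for both arms are $O(n^{-1/2}+k/\sqrt{nT})$ with probability at least $0.95$. Take $n\asymp R$ and an interval of this fixed width.

*Step 2: lower bound.* By symmetry, assume $l=2$. Take $q=0$ and $M=1$. Under the null, every pull of arm 1 costs at least $1/2$, so $\mathbb E_0N_1\le2R$.

First let $\epsilon=\rho=0$, and compare the null with $\beta_1=-e_1+e_2/(4\sqrt R)$. This instance belongs to $\mathcal P$, and the Kullback–Leibler divergence is at most $2R/(32R)=1/16$. Pinsker's inequality and (10) give the term $R^{-1/2}$.

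Next let $N=\lceil20R\rceil$, $\epsilon^2=c\log d/R$ and $\rho^2=c\log d/T$. For small $c$, conditions (5) and (8) hold. By (7), $|\theta_{(2)}|$ is zero under the null and equals $r\epsilon\rho\ge ck/(3\sqrt{RT})$ under every alternative. Lemma 5 and (10) give the second term. ∎

### B.3 Proof of Theorem 3

*Step 1: upper bounds.* Let $y_t^*=y_t(a_t^*)$ and $D_t=Y_t-y_t^*$. Since $\mathbb E[Y_t\mid\mathcal F_{t-1},X_t]=\langle\beta_{\widehat a_t},X_t\rangle$,
$$\mathbb E[D_t\mid\mathcal F_{t-1}]=-\mathbb E\big[|\Delta_t|\mathbf 1(\widehat a_t\ne a_t^*)\mid\mathcal F_{t-1}\big].$$
Moreover, $|D_t|\le3(|y_t(0)|+|y_t(1)|)\mathbf 1_{H_t\cup F_t}$. The rewards have bounded fourth moments, so
$$\mathbb ED_t^2\lesssim(\delta^\nu+T^{-2})^{1/2}=o(1).\tag{12}$$
Separating the conditional means from the martingale differences gives
$$\mathbb E\Big|\sum_{t>4n}D_t\Big|\le G+o(\sqrt T).\tag{13}$$

The variables $y_t^*$ are i.i.d. with mean $V^*$ and bounded variance. By Lemma 3,
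$$\mathbb E|\widehat V-V^*|\lesssim T^{-1/2}+\mathcal E(n)\log T.$$
Markov's inequality turns this into an honest interval of the claimed length, with $n\asymp R$.

For $\mathcal S(R)$, output the rule $X_t\mapsto\widehat a_t$ of a uniformly chosen round $t>4n$. Its expected suboptimality is $G/(T-4n)$.

*Step 2: lower bound for $\mathcal L_V$.* Take the null with $q=\epsilon=\rho=0$, and change $\beta_0$ to $e_1/(4\sqrt T)$. The optimal value changes by $3/(16\sqrt T)$, and the Kullback–Leibler divergence is at most $1/32$. By (10), $\mathcal L_V(R)\gtrsim T^{-1/2}$.

Now use Lemma 6. The null has $V^*=0$. All alternatives share one optimal value, which is at least $3qh/32$ by (9). Lemma 5 and (10) give $\mathcal L_V(R)\gtrsim qh$.

In configuration (A), $qh\asymp h^{2+\nu}$, which is of the order of the first term of $\mathcal E(R)$. In configuration (B), $qh\asymp h^{1+\nu}$, which is of the order of the second.

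*Step 3: lower bound for $\mathcal S$.* Since $\rho=0$, the null and the alternatives have the same law of $(Z,X)$. For a fresh pair $(Z,X)$, put
$$f=\mathbb P\big(Z=g,\ \widehat\pi(X)=1\mid\widehat\pi\big).$$
The suboptimality of $\widehat\pi$ is at least $hf$ under the null. By (9), it is at least $h(3q/32-f)$ under each alternative. Lemma 5 gives
$$\mathbb P_0(f\ge3q/64)+\overline{\mathbb P}_g(f<3q/64)\ge4/5.$$
Thus $\mathcal S(R)\gtrsim qh$ in both configurations. ∎

### B.4 Proof of Theorem 4

Lemma 3 gives $G=o(\sqrt T)$. By (13), $\widehat V$ differs from the average of $(y_t^*)_{t>4n}$ by $o_p(T^{-1/2})$. These variables are i.i.d. with bounded fourth moments, and $(T-4n)/T\to1$. Lyapunov's central limit theorem therefore applies, and their sample standard deviation is $S_V+o_p(1)$.

The sample standard deviations of $(Y_t)$ and $(y_t^*)$ differ by at most the root mean square of $(D_t)$. This is $o_p(1)$ by (12). Slutsky's theorem completes the proof. ∎

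### B.5 Proof of Theorem 5

Take $M=1$, $\rho=0$, $h=c_0\sqrt{k/T}$, $q=h^\nu/2$, $\epsilon=6h/\sqrt r$ and $N=10T$. Multiply $X_{(1)}$ by an independent uniform sign. All instances then belong to $\mathcal P_{\rm div}$. For small $c_0$, conditions (5) and (8) hold under every policy.

Write $U=|X_{(1)}|$ and $S=\sum_iW_i$. Since $S$ is symmetric and independent of $U$, the optimal value under each alternative exceeds that under the null by
$$\tfrac12\mathbb E(\epsilon S-U)_++\tfrac12\mathbb E\big[(\epsilon S+U)_+-U\big]=\mathbb E(\epsilon S-U)_+\ge3qh/32.$$
The last step is the calculation behind (9). Lemma 5 and (10) give the claim. ∎

### B.6 Proof of Corollary 1

We may assume that $\alpha$ is small. The first term of $\mathcal E(R)$ equals $T^{-1/2}$ at $R=kT^{1/(2+\nu)}$. The plateau equals $T^{-1/2}$ at $k=T^{\kappa_2}$. The remaining term equals $T^{-1/2}$ at $R=kT^{1/(1+\nu)}$. Finally, $R_*\ge kT^{1/(2+\nu)}$ exactly when $k\le T^{\kappa_1}$.

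For (a), apply Theorems 1(a) and 4 with $n=\lceil T^{\psi(\kappa)+\alpha/2}\rceil$. For (b), apply Theorem 1(b) if $\kappa\le\kappa_1$, and Theorem 3 otherwise. Part (c) follows from Theorem 5.

It remains to check the lower bounds over $\mathcal P_{\rm ind}$. For $\kappa>\kappa_2$, we use only configuration (B) or Theorem 5, whose instances belong to $\mathcal P_{\rm ind}$. For $\kappa<\kappa_2\le1/4$, we have $\psi(\kappa)\ge\kappa+1/3>2\kappa$. The budgets used in configuration (A) then satisfy $R\ge k^2$, so its Gaussian version applies. ∎

## C Proofs of Technical Lemmas

### C.1 Proof of Lemma 1

We use the following bound (Vershynin, 2018, Sections 4.6–4.7). For $n$ i.i.d. vectors in $\mathbb R^p$ with bounded sub-Gaussian norm, with probability at least $1-2e^{-x}$, the sample second moment matrix has operator norm error $O\big(\sqrt{(p+x)/n}+(p+x)/n\big)$.

Apply this to every support of size $2s$, with $x=(2s+4)\log d$. Since $n/k\to\infty$, the sample matrix $\widehat\Sigma$ of the first block of arm $i$ satisfies $v^\top\widehat\Sigma v\ge\|v\|^2/(2K)$ for all $2s$-sparse $v$, with probability at least $1-2d^{-4}$. Assumption 1(c) gives $\|n^{-1}\sum_t\xi_tX_t\|_{\max}\lesssim\sqrt{\log d/n}$ with the same probability.

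For $v=\widetilde\beta_i-\beta_i$, the least squares inequality now yields
$$\frac{\|v\|^2}{2K}\le v^\top\widehat\Sigma v\le2\sqrt{2s}\,\|v\|\,\Big\|\frac1n\sum_t\xi_tX_t\Big\|_{\max}.$$
This proves the first claim. Since $X_t$ is independent of $\widetilde\theta$, Assumption 1(a) gives the second. The third follows from the Cauchy–Schwarz inequality. ∎

### C.2 Proof of Lemma 2

Put $z_{t,i}(b)=\langle b_i-\beta_i,X_t\rangle$ and
$$\Phi_t=\frac1{|\mathcal N|}\sum_{b\in\mathcal N}\exp\Big(-\eta\sum_{4n<\tau\le t}\big\{(y_\tau-\langle b_{a_\tau},X_\tau\rangle)^2-\xi_\tau^2\big\}\Big).$$
Define $\mu_t$ on every round by the formula in Algorithm 1. Writing $z=z_{t,a_t}(b)$,
$$\Phi_t/\Phi_{t-1}=\sum_b\mu_t(b)\,e^{-\eta z^2+2\eta z\xi_t}.$$
Given $(\mathcal F_{t-1},X_t,a_t)$, each exponential has mean at most $e^{-\eta z^2/2}$, by Assumption 1(c) and the choice of $\eta$. Using $\log x\le x-1$,
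$$\mathbb E\big[\log(\Phi_t/\Phi_{t-1})\mid\mathcal F_{t-1},X_t,a_t\big]\le-c\sum_b\mu_t(b)\min\{z_{t,a_t}(b)^2,1\}.$$

Some $b\in\mathcal N$ satisfies $\|b_i-\beta_i\|_1\le1/T$ for both arms. Keeping only its term gives $\mathbb E\log\Phi_T\ge-\log|\mathcal N|-\eta/T$. Hence
$$\sum_{t>4n}\mathbb E\sum_b\mu_t(b)\min\{z_{t,a_t}(b)^2,1\}\lesssim k.\tag{14}$$

On $H_t$ we have $|\Delta_t|\le1$, so Jensen's inequality gives
$$(\widehat\Delta_t-\Delta_t)^2\le4\sum_b\mu_t(b)\sum_{i=0}^1\min\{z_{t,i}(b)^2,1\}.$$
Each arm is played with conditional probability at least $p_t$. Multiplying by $p_t$ and applying (14) proves the lemma. ∎

### C.3 Proof of Lemma 3

By Lemma 1, the events $F_t$ contribute $O(1)$ to $G$. Since $|\Delta_t|\le2\delta$ on $H_t$, we have $G\lesssim1+T\delta^{1+\nu}$.

For a second bound, consider $H_t\cap\{\widehat a_t\ne a_t^*\}$. On this event, $z:=|\widehat\Delta_t-\Delta_t|$ equals $|\widehat\Delta_t|+|\Delta_t|$. The map $x\mapsto x^2/(2+\gamma x)$ is increasing on $[0,\infty)$, so
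$$p_tz^2\ge\frac{z^2}{2+\gamma z}\ge\frac{\Delta_t^2}{2+\gamma|\Delta_t|}.$$
For any $x>0$, it follows that $|\Delta_t|\le(2/x+\gamma)p_tz^2$ whenever $|\Delta_t|>x$. Rounds with $|\Delta_t|\le x$ contribute at most $KTx^{1+\nu}$. By Lemma 2,
$$G\lesssim1+Tx^{1+\nu}+k/x+k\gamma.$$

Take $x=(k/T)^{1/(2+\nu)}$ and combine the two bounds. The constant term is absorbed, because both entries of the minimum in the lemma are at least $k/T$. The final inequality follows by substituting $\delta$ and $\gamma$ and using $\nu\le1$. ∎

### C.4 Proof of Lemma 4

The bound on $\|X\|_{\max}$ and Assumption 1(b) follow from the construction, (5) and (7). By Hoeffding's lemma, the noise is conditionally centered and sub-Gaussian with variance proxy at most $1+r\epsilon^2\le2$.

Let $u$ be a unit vector, and let $u'$ collect its entries $3,\dots,d$. Under an alternative,
$$\langle u,X\rangle=u_{(1)}X_{(1)}+\Big(u_{(2)}+\rho\sum_iu_{(J_i)}\Big)X_{(2)}+\sum_{j\ge3}u_{(j)}\big(X_{(j)}-\mathbb E[X_{(j)}\mid Z,X_{(1)},X_{(2)}]\big).$$
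Under the null, the same identity holds without the term in $\rho$.

The three terms are orthogonal in $L^2$. Since $\rho\sqrt r\le1/2$, their second moments are at least $u_{(1)}^2/4$, $\ u_{(2)}^2/2-\|u'\|^2/4$ and $\|u'\|^2/2$. Thus $\lambda_{\min}(\Sigma)\ge1/4$.

The sum of the first two terms is at most $3/2$ in absolute value. The third is conditionally sub-Gaussian with variance proxy one. Hence $\mathbb P(|\langle u,X\rangle|>x)\le2e^{-x^2/8}$ for $x\ge3$. For $x<3$, the required tail bound is trivial because $K\ge5$.

Given $Z$ and the other coordinates, $\langle\theta,X\rangle$ is uniform on an interval of length $1/2$ or $h$. Therefore
$$\mathbb P(|\langle\theta,X\rangle|\le x)\le\min\{1,4x\}+\tfrac12h^\nu\min\{1,2x/h\}\le5x^\nu.$$

Finally, if $M=1$ and $\rho=0$, the only group is always active. The noise of arm 1 is then $\epsilon\sum_iW_i+\zeta_1$ under the null and $\zeta_1$ under an alternative. In both cases it is independent of $X$. ∎

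### C.5 Proof of Lemma 5

*Step 1: capping the number of pulls.* Let $b_t$ indicate that $a_t=1$ and group $g$ is active. This is observable, since activity can be read from $X_t$. Modify the policy so that it plays only arm 0 once $\sum_tb_t$ reaches $N$.

On every instance, the original and modified laws agree on $\{N_g<N\}$. Also, $\mathbb P_0(N_g\ge N)\le1/10$. The total variation distance for the original policy is therefore at most $1/10$ plus that for the modified policy. From now on, we may assume $\sum_tb_t\le N$ surely.

*Step 2: recording one latent sign at a time.* Let $\mathbb P^{(i)}$ be the law when only $W_1,\dots,W_i$ are recorded in $X$, at uniformly chosen positions. Then $\mathbb P^{(0)}=\mathbb P_0$ and $\mathbb P^{(r)}=\overline{\mathbb P}_g$.

To compare $\mathbb P^{(i-1)}$ with $\mathbb P^{(i)}$, fix $J_1,\dots,J_{i-1}$. Append every latent sign except $W_i$ to the observations of each round, with the policy ignoring them. By convexity and data processing, it suffices to bound the distance in this enlarged experiment. Let $Q$ be the law with $W_i$ unrecorded, and let $Q_j$ be the law with $W_i$ recorded at position $j$ of block $i$.

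Let $\chi_t$ be the posterior mean, under $Q$, of $W_{t,i}$ given the enlarged observations of round $t$. In an active round, $X_{t(j)}$ is an independent uniform sign under $Q$, and it equals $W_{t,i}$ under $Q_j$. The action probabilities cancel in the likelihood ratio. By Bayes' formula, the ratio for this round is twice the posterior probability that $W_{t,i}=X_{t(j)}$, namely $1+\chi_tX_{t(j)}$.

In an inactive round, the ratio is one and $X_{t(j)}=0$. Hence the likelihood ratio of $Q_j$ to $Q$ up to time $t$ is
$$L_{t,j}=\prod_{\tau\le t}(1+\chi_\tau X_{\tau(j)}).$$
The multiplier $\chi_\tau$ is the same for every $j$.

*Step 3: second moments.* Let $\mathcal G_t$ contain the enlarged observations up to and including $a_t$, but not $y_t$. Then $\mathbb E_Q[\chi_t\mid\mathcal G_t]=\rho X_{t(2)}$. If $a_t=0$, then $\chi_t$ equals this mean.

If $a_t=1$, the reward reveals $U_t=\epsilon W_{t,i}+\zeta_{t,1}$, and
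$$\chi_t=\tanh\big(\operatorname{artanh}(\rho X_{t(2)})+\epsilon U_t\big).$$
This function is $\epsilon$-Lipschitz in $U_t$, so $\mathrm{Var}_Q(\chi_t\mid\mathcal G_t)\le\epsilon^2(1+\epsilon^2)\le2\epsilon^2$. Since $\rho\le1/2$,
$$\mathbb E_Q[(1+\chi_tX_{t(j)})^2\mid\mathcal G_t]\le(1+\rho X_{t(2)}X_{t(j)})^2(1+8\epsilon^2)^{b_t}.$$

Given the past, the first factor on the right has mean at most $1+\rho^2$. Thus
$$L_{t,j}^2(1+\rho^2)^{-t}(1+8\epsilon^2)^{-\sum_{\tau\le t}b_\tau}$$
is a supermartingale. The cap and (8) give
$$\mathbb E_QL_{t,j}^2\le\exp(T\rho^2+8N\epsilon^2)\le d^{c_\omega}.$$

*Step 4: averaging over positions.* The average $\overline L_t=m^{-1}\sum_jL_{t,j}$ is a $Q$-martingale with increments
$$\overline L_t-\overline L_{t-1}=\frac{\chi_t}m\sum_jL_{t-1,j}X_{t(j)}.$$
Whichever action is chosen, $\mathbb E_Q[\chi_t^2\mid\mathcal G_t]\le\rho^2+2\epsilon^2$. After this bound is applied, the current action no longer appears. The variables $X_{t(j)}$ in block $i$ are independent of the past, are orthogonal, and have second moments at most one. Therefore
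$$\mathbb E_Q(\overline L_T-1)^2\le(\rho^2+2\epsilon^2)\sum_{t\le T}\frac1{m^2}\sum_j\mathbb E_QL_{t-1,j}^2\le\frac{T(\rho^2+2\epsilon^2)\,d^{c_\omega}}m.$$

The distance between $\mathbb P^{(i-1)}$ and $\mathbb P^{(i)}$ is at most the square root of this bound. Sum over $i$, and use $m\ge d/(2Mr)$, (5) and (1):
$$\mathrm{TV}(\mathbb P^{(0)},\mathbb P^{(r)})^2\le2r^2T\cdot Mr(\rho^2+2\epsilon^2)\,d^{c_\omega-1}\le s^2T\,d^{c_\omega-1}\le d^{-c_\omega}.$$
This tends to zero. Together with Step 1, it proves the first claim.

*Step 5: the Gaussian version.* Keep the cap from Step 1. Introduce an intermediate law $\mathbb P'$ in which no latent sign is recorded, and the latent sum enters the reward only when group $g$ is active. Steps 2–4 show that $\mathrm{TV}(\mathbb P',\overline{\mathbb P}_g)\to0$, because inactive rounds still have likelihood ratio one.

Let $S$ and $S'$ be independent sums of $r$ uniform signs. The chi-square divergence of the law of $\epsilon S+\zeta_1$ from $N(0,1)$ is
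$$\mathbb Ee^{\epsilon^2SS'}-1\le\mathbb Ee^{\epsilon^4rS^2/2}-1\le(1-r^2\epsilon^4)^{-1/2}-1\le r^2\epsilon^4.$$
The reward distributions under $\mathbb P'$ and $\mathbb P_0$ differ on at most $N$ pulls. The chain rule and Pinsker's inequality give
$$\mathrm{TV}(\mathbb P',\mathbb P_0)\le\sqrt N\,r\epsilon^2\le1/20.$$
The total distance is at most $1/10+1/20+o(1)\le1/5$. ∎

### C.6 Proof of Lemma 6

In both configurations $h\to0$, because $k/R_*\to0$. We have $2Mr\epsilon^2=72Mh^2\le144h$. In (A), $Mr\le2s\sqrt{T/k}/c_0\le T$ for large $T$. In (B), $Mr\le s\le T$. Thus (5) holds.

Under the null, a pull of arm 1 costs at least $1/2$ on type 0, and at least $h$ on every other type. The expected number of such pulls is therefore at most $2R$ on type 0, and at most $R/h$ on the other types together.

In (A), some type $g\ge1$ receives at most $R/(Mh)\le R$ expected pulls, so $\mathbb E_0N_g\le3R$. In (B), $\mathbb E_0N_1\le2R+Tq$. In both cases, $\mathbb E_0N_g\le N/10$.

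Both configurations satisfy $Nh^2\le31c_0^2k$. Since $r\ge s/3$,
$$8N\epsilon^2=288Nh^2/r\le864\cdot31\,c_0^2\log d.$$
Hence (8) holds for small $c_0$. In (A), we also have $\sqrt N\,r\epsilon^2\le36\sqrt{31}\,c_0^2k/\sqrt R$. For small $c_0$, this is at most $1/20$ whenever $R\ge k^2$.

Finally, $S=\sum_iW_i$ satisfies $\mathbb ES^2=r$ and $\mathbb ES^4\le3r^2$. The Paley–Zygmund inequality and symmetry give $\mathbb P(S\ge\sqrt r/2)\ge3/32$. This event is independent of $Z$. On its intersection with $\{Z=g\}$,
$$\langle\theta,X\rangle=\epsilon S-X_{(1)}\ge3h-2h=h.$$
This proves (9). ∎
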